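# Zeroth-Order Methods for Decision-Dependent Distributions That React at Unknown Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex optimization when the data distribution depends on the decision and reacts to it gradually. Existing model-free methods wait about one relaxation time τ for every decision they test. We show that the whole optimization can take o(τ) periods, even if the reaction rate is unknown. For geometrically decaying dynamics, our method finds an ε-stationary point of the long-run objective in Õ(d²ε⁻⁶ + τ^{2/3}d^{4/3}ε^{−10/3} + τ^{4/5}ε^{−4/5}) periods. The last term is the cost of not knowing the rate. It is additive and, up to logarithms, independent of the dimension d. If the population has q hidden groups with different rates, the exponents of τ become 2q/(2q+1) and 4q/(4q+1). We prove matching lower bounds up to logarithmic factors, for the last term in every dimension and for the other terms in high dimension.

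## 1 Introduction

This paper concerns the problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)],$$

where $F$ is smooth but possibly nonconvex, and $D$ is unknown. We treat the case in which $D(x)$ is only the *long-run* response to $x$. After a price change, for example, demand approaches its new level over a relaxation time of $\tau$ periods.

Hikima and Takeda [1] improve the one-point gradient estimator for (P) by subtracting an estimate of $F(x_k)$ built from past samples:

$$c_k=\sum_i\frac{a_i}{m_i}\sum_{j=1}^{m_i}f(x_k,\xi_i^j),\qquad a_i\ge0,\quad \sum_i a_i=1 .$$

Their analysis is static, and they name time-varying distributions as a future application. The model-free methods available for that setting [2, 3] keep each decision in place until the distribution has nearly settled. Even with only $O(d)$ decisions per iteration, this waiting costs about $\tau d\varepsilon^{-2}$ periods.

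Nonnegative weights can only average a reaction in progress. Signed weights can extrapolate it, but the correct signed weights depend on the reaction rates, which are unknown. We therefore ask:

*Can (P) be solved before the population has finished reacting to even one decision? How often must we pay for not knowing how fast it reacts?*

We answer both questions for a population of $q$ hidden groups. The case $q=1$ is the model of Ray et al. [2]. Let $H$ be the smoothness constant, $\Delta$ the initial gap, $\sigma$ the range of the loss in $\xi$, and $m$ the number of samples per period. Put

$$T:=\frac{H\Delta}{\varepsilon^2},\qquad \nu:=\frac{\sigma^2H^2}{m\varepsilon^4},\qquad h_r(s):=1+s+\tau^{\frac{2r}{2r+1}}s^{\frac1{2r+1}} .$$

Under the conditions of Corollary 1, the optimal number of periods is

$$\tilde\Theta\big(\,T\,d\,h_q(d\nu)+h_{2q}(\nu)\,\big).\tag{1}$$

The paper makes three contributions.

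- We give a method that attains (1) in every dimension. It needs neither the rates nor any separation between them. Only logarithmically many of its experiments are spent on learning the dynamics.
- We prove that the term $h_{2q}(\nu)$ is unavoidable, already for $d=1$. The optimal horizon therefore grows as $\tau^{4q/(4q+1)}$, up to logarithms.
- We prove that the first term is optimal in high dimension even when the rates are known. Thus (1) separates the cost of slow reactions from the cost of unknown ones.

**Notation.** Norms are Euclidean unless marked, and $[n]:=\{1,\dots,n\}$. The letter $C$ denotes sufficiently large absolute constants. A tilde hides logarithms and polynomial factors in $q$.

## 2 Related Work

### 2.1 Zeroth-order Methods

For static (P), the sample complexity $O(d^{9/2}\varepsilon^{-6})$ of [1] was improved to $O(d^2\varepsilon^{-6})$ in [4]. Liu et al. [5] reach the same rate with one query per iteration.

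For dynamic distributions, Ray et al. [2] treat strongly convex objectives under geometric decay, and Liu, Li and Wai [3] treat nonconvex objectives under a controlled Markov chain. Both use epochs at least as long as the relaxation time. The dynamics of [3] are not restricted to our form, and Remark 3 shows that some restriction is needed to beat waiting.

Our third result uses the hidden chain of Carmon et al. [6]. Pairing such a chain with a second block of variables, in which each stage hides a direction, appears in Xia and Yuan [7] for a static oracle.

### 2.2 Other Methods for Slowly Reacting Systems

**Methods that avoid waiting [8, 9].** Izzo et al. [8] estimate long-run gradients from transient data for parametric distributions. Fast extremum seeking [9] also operates before a plant settles. To our knowledge, neither line of work determines the optimal dependence on $\tau$ under sampling noise.

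**Extrapolation and adaptive filters [10–12].** Cancelling geometric transients with signed weights underlies the Shanks transformation [10]. Lemma 3 uses the device of composing a fitted filter with an unknown correct one, which comes from adaptive signal recovery [11]. The doubling from $q$ to $2q$ has a counterpart in super-resolution [12].

**Selective regression [13, 14].** Requesting a label only when earlier features do not determine it is the "knows what it knows" principle [13]. We count the requests with the determinant argument of [14].

## 3 Preliminaries

### 3.1 Problem Definition

Group $i\in[q]$ has a population share $\pi_i$, a distribution map $D^i$, an initial distribution $P_0^i$, and a rate $\lambda_i\in[0,1-1/\tau]$. The long-run map is $D:=\sum_i\pi_iD^i$. When $x_t$ is deployed in period $t$, the groups move to

$$P_t^i=\lambda_iP_{t-1}^i+(1-\lambda_i)D^i(x_t).\tag{2}$$

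The method then receives $m$ independent samples from $P_t:=\sum_i\pi_iP^i_t$, without group labels. It knows $q$ and the bound $\tau\ge1$, but none of $\pi_i,D^i,P_0^i,\lambda_i$.

The goal is to output $\hat x$ with $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $1-\delta$, within as few periods as possible. Our method uses only observed loss values. Our lower bounds also cover methods that know $f$ and see the samples.

### 3.2 Assumptions

**Assumption 1.** For each $x$, the values of $f(x,\cdot)$ lie in an interval of length $\sigma$.

**Assumption 2.** $\nabla F$ is $H$-Lipschitz, and $F(0)-\inf F\le\Delta$.

Both assumptions are in force throughout, with known constants and $T\ge1$. Assumption 1 is stronger than the variance bound in [1] and weaker than the bound on $\sup|f|$ in [2, 3]. No continuity of $D$ is required. We write

$$\Lambda:=\log\big(e\,q\,m\,d\,T\,\tau(1+\nu)/\delta\big),\qquad \ell:=40\Lambda .$$

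## 4 Proposed Method with Signed Weights

### 4.1 Value Estimator

A *hold* at $x$ deploys $x$ for several consecutive blocks of $k$ periods each. Let $Y_j(x)$ be the average loss in block $j=0,1,\dots$, and let $\bar Y_j(x)$ be its expectation given the history before the hold. Set

$$A_k:=(1+2\tau/k)^q,\qquad \zeta_k:=\sigma\sqrt{\ell/(mk)} .$$

A hold is *accurate* if $|Y_j-\bar Y_j|\le\zeta_k$ for all its blocks. By Hoeffding's inequality, each block violates this with conditional probability at most $2e^{-2\ell}$.

**Lemma 1.** For each $k$ there is $a^*\in\mathbb R^{q+1}$, depending only on $k$ and the rates, such that $\sum_j a_j^*=1$, $\|a^*\|_1\le A_k$, and

$$\sum_{j=0}^q a_j^*\,\bar Y_{j+s}(x)=F(x)$$

for every $x$, every history and every integer $s\ge0$.

Negative weights are essential here. If $q=1$ and $\lambda_1=1-1/\tau$, any fixed convex combination of the losses from an $n$-period hold retains at least a fraction $1-n/\tau$ of the initial bias.

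We use the following parameters:

$$\bar\nu:=2^{20}q^3\ell^2\nu,\qquad k_1:=\lceil6q\,h_q(d\bar\nu)\rceil,\qquad k_2:=\lceil12q\,h_{2q}(\bar\nu)\rceil,$$

$$\mu:=\frac{\varepsilon}{16H\sqrt\ell},\qquad \beta:=\frac{\varepsilon}{2H\sqrt q},\qquad \eta:=\frac{\varepsilon^2}{64qH}.$$

A *probe* is a hold with $q+1$ blocks of length $k_1$. A *calibration* is a hold with $2q+1$ blocks of length $k_2$. For large $\tau$, calibrations are much longer than probes.

### 4.2 Gradient Subspace Estimator

Draw a uniformly random orthonormal basis $u_1,\dots,u_d$ and probe the points $x\pm\mu u_l$. Form one two-point gradient estimator for each block:

$$g_j:=\sum_{l=1}^d\frac{Y_j(x+\mu u_l)-Y_j(x-\mu u_l)}{2\mu}\,u_l,\qquad V:=\operatorname{span}\{g_0,\dots,g_q\}.\tag{3}$$

**Lemma 2.** With probability at least $1-4de^{-2\ell}$ over the basis, the following holds: if the $2d$ probes are accurate, then $\operatorname{dist}(\nabla F(x),V)\le\varepsilon/4$.

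The correct combination of the $g_j$ is unknown, but their span is computed without any knowledge of the rates. What remains is a search in at most $q+1$ dimensions. This is why the cost of unknown rates depends on $d$ only through logarithms.

### 4.3 Setting of the Weights

From a calibration at $x$, we obtain $(\hat a,\hat c)$ by solving the linear program

$$\min_{a,c}\ \max_{0\le s\le q}\Big|\sum_{j=0}^q a_jY_{j+s}(x)-c\Big|\qquad\text{s.t.}\quad\sum_ja_j=1,\quad\|a\|_1\le A_{k_2}.\tag{4}$$

**Lemma 3.** If the calibration is accurate, then $|\hat c-F(x)|\le2A_{k_2}^2\zeta_{k_2}$.

One initial calibration need not reveal the dynamics, because a group may ignore the first decision and react strongly to a later one. Algorithm 1 therefore stores transients $\phi_l$ together with the eventual changes $\psi_l$ inferred for them. It calibrates only when it meets a transient that the stored ones do not explain.

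> **Algorithm 1: the estimate $c(x)$.** The memory $\{(\phi_l,\psi_l)\}$ starts empty and persists between calls.
>
> 1. Probe $x$. Set $y:=Y_0$, $\phi:=(Y_j-Y_0)_{j\in[q]}$ and $W:=\zeta_{k_1}^2I+\sum_l\phi_l\phi_l^\top$.
> 2. If $\phi^\top W^{-1}\phi\le1$, return $y+\sum_l(\phi_l^\top W^{-1}\phi)\,\psi_l$.
> 3. Otherwise calibrate at $x$, solve (4), store $(\phi,\hat c-y)$, and return $\hat c$.

**Lemma 4.** Over any sequence of calls, Algorithm 1 calibrates at most $3q\ell$ times. If all its holds are accurate, then every call satisfies $|c(x)-F(x)|\le\eta$.

### 4.4 Proposed Method and Theoretical Results

> **Algorithm 2.** Start from $x=0$. Repeat the following at most $\lfloor16qT\rfloor+1$ times, and then output $x$.
>
> 1. Compute $V$ by (3), and choose an orthonormal basis $\{v_i\}$ of $V$.
> 2. Call Algorithm 1 at $x$ and at each point $x'=x\pm\beta v_i$.
> 3. If $c(x')\le c(x)-6\eta$ for some $x'$, move to that point. Otherwise stop and output $x$.

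**Theorem 1.** With probability at least $1-\delta$, the output of Algorithm 2 satisfies $\|\nabla F(\hat x)\|\le\varepsilon$. The number of periods is always at most

$$Cq^7\Lambda^3\big(Td\,h_q(d\nu)+h_{2q}(\nu)\big).$$

If the rates are known, using $c(x):=\sum_ja_j^*Y_j(x)$ removes the second term.

**Remark 1.** Waiting at every decision gives $\tilde O(Td(\tau+d\nu))$ periods. Theorem 1 is never worse, up to the hidden factors, and it is polynomially better when $\tau\gg1+d\nu$. This is the regime in which data are plentiful and reactions are slow.

**Remark 2.** The proof uses (2) only through Lemma 1 and the independence of the samples within a hold. It therefore also covers oscillating or cascaded reactions. It suffices that the transients obey one fixed linear recurrence of order $q$ whose roots have modulus at most $1-1/\tau$.

## 5 Lower Bounds

### 5.1 Groups Whose Reactions Cancel

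**Lemma 5.** Let $r\in\mathbb N$ and $\tau\ge r^2$. For $j\in[r]$ and integers $s\ge0$, define

$$p_j:=\frac{j^2}\tau,\qquad \gamma_j:=\prod_{i\in[r],\,i\ne j}\frac{i^2}{i^2-j^2},\qquad \kappa_s:=\sum_{j=1}^r\gamma_jp_j(1-p_j)^s .$$

Then $\sum_j\gamma_j=1$, $|\gamma_j|\le2$, $\kappa_s\ge0$, and $\sum_{s<n}\kappa_s\le\min\{1,rn/\tau\}^r$.

Our hard instances have $\xi\in\{0,1\}$ and $f(x,\xi)=f_0(x)+\sigma(\xi-\frac12)$. They are specified by a set $\mathcal J\subseteq[r]$ of size $q$ and a function $g$ with $|g|\le\sigma/(8q)$. Group $j\in\mathcal J$ has share $1/q$, rate $1-p_j$, initial law $\mathrm{Bern}(\frac12)$, and map

$$D^j(x)=\mathrm{Bern}\big(\tfrac12+q\gamma_jg(x)/\sigma\big).$$

Then $F=f_0+(\sum_{j\in\mathcal J}\gamma_j)g$, and $P_t=\mathrm{Bern}(\frac12+\theta_t)$ with $|\theta_t|\le\frac14$, where

$$\sigma\theta_t=\sum_{j\in\mathcal J}\gamma_je_t^j,\qquad e^j_t=(1-p_j)e_{t-1}^j+p_jg(x_t),\qquad e_0^j=0.\tag{5}$$

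The functions $f_0$ and $g$ will be Lipschitz, so these instances also satisfy Assumptions 1–4 of [1].

### 5.2 Theoretical Results

In this subsection we assume $\delta=1/4$, $T\ge C$, $q\Delta\le\sigma$ and $\tau\ge4q^2$. We consider randomized methods that use at most $N$ periods and meet the goal on every admissible instance.

**Theorem 2.** For every $d\ge1$, we have $N\ge h_{2q}(\nu)/(Cq)$.

**Theorem 3.** If $d\ge C(T\Lambda+q)$, then $N\ge Td\,h_q(d\nu)/(Cq^2\Lambda)$, even when the rates are known.

Together with Theorem 1, these bounds give the following.

**Corollary 1.** If $d\ge C(T\Lambda+q)$, the optimal number of periods is (1) for unknown rates and $\tilde\Theta(Td\,h_q(d\nu))$ for known rates. In any dimension, with all other parameters fixed, the optimum for unknown rates is $\tilde\Theta(\tau^{4q/(4q+1)})$.

**Remark 3.** If $2q+1\ge\log(\tau/(d\nu))$, then $h_q(d\nu)\ge\tau/e$. Under the conditions of Theorem 3, logarithmically many hidden groups thus make waiting optimal up to logarithms. A bound on the relaxation time alone allows no polynomial gain.

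## 6 Conclusion

Signed weights allow a zeroth-order method to find a stationary point of the long-run objective in much less than one relaxation time. Unknown rates add a single term to the complexity, and this term is tight.

The results are theoretical, and the constants have not been optimized. We have not determined the first term of (1) in low dimension or when $q\Delta>\sigma$. Another open case is that of rates that depend on the decision, where one calibration no longer transfers to other points.

## References

[1] Y. Hikima, A. Takeda. Zeroth-order methods for nonconvex stochastic problems with decision-dependent distributions. AAAI, 2025.

[2] M. Ray, D. Drusvyatskiy, M. Fazel, L. Ratliff. Decision-dependent risk minimization in geometrically decaying dynamic environments. arXiv:2204.08281.

[3] H. Liu, Q. Li, H.-T. Wai. Two-timescale derivative free optimization for performative prediction with Markovian data. ICML, 2024.

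[4] Y. Hikima, A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929.

[5] C. Liu, Z. Wan, H. Ye, J. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[7] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[8] Z. Izzo, J. Zou, L. Ying. How to learn when data gradually reacts to your model. AISTATS, 2022.

[9] W. Moase, C. Manzie. Fast extremum-seeking for Wiener–Hammerstein plants. Automatica, 2012.

[10] D. Shanks. Non-linear transformations of divergent and slowly convergent sequences. J. Math. and Phys., 1955.

[11] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovsky. Adaptive recovery of signals by convex optimization. COLT, 2015.

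[12] D. Donoho. Superresolution via sparsity constraints. SIAM J. Math. Anal., 1992.

[13] L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.

[14] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[15] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

## Appendix A Proofs

### A.1 Technical Lemmas

**Lemma A.1** (Lévy's lemma [15, §14.3]). If $\rho$ is odd and $L$-Lipschitz on the unit sphere of $\mathbb R^d$, and $u$ is uniform on that sphere, then $\Pr(|\rho(u)|>Lt)\le4e^{-dt^2/2}$.

**Lemma A.2.** With $\eta_0:=\eta/(8\sqrt{q\ell})$, we have

$$A_{k_1}\zeta_{k_1}\le\frac{\eta_0}{2\sqrt d},\qquad A_{k_2}^2\zeta_{k_2}\le\frac{\eta_0}2,\qquad\log(2qmk_1)\le\ell .$$

*Proof.* We claim that $k\ge6r\,h_r(s)$ implies $(1+2\tau/k)^{2r}s\le k$. If $k\ge4r\tau$, the left side is at most $es\le k$. Otherwise it is at most $(6r\tau/k)^{2r}s\le k$.

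Apply the claim with $(r,s)=(q,d\bar\nu)$ and with $(r,s)=(2q,\bar\nu)$. Since $\sigma\sqrt{\ell/(m\bar\nu)}=\eta_0/2$, the first two bounds follow. Finally, $h_r(s)\le2\tau(1+s)$ gives $2qmk_1\le2^{25}e^{5\Lambda}\ell^2\le e^{40\Lambda}$. ∎

**Lemma A.3.** Let $(\tilde b,Z)$ be a standard Gaussian vector with $\tilde b\in\mathbb R^{d'}$. Observe finitely many linear functionals of it, each chosen as a function of the earlier observations. Let $\Pi$ be the upper-left $d'\times d'$ block of the orthogonal projection onto the span of these functionals. Suppose that always $\operatorname{tr}\Pi\le2^{-16}d'$. Then any vector $p$ determined by the observations, with $\|p\|\le1$, satisfies

$$\Pr\big(\langle\tilde b,p\rangle>\sqrt{d'}/64\big)\le2\exp(-2^{-17}d').$$

*Proof.* Orthogonalize each functional against the earlier ones. By induction, the conditional law of $\tilde b$ given the observations is $\mathcal N(\hat b,I-\Pi)$ for some $\hat b$. Hence, for each fixed $\vartheta$,

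$$\mathbb E\exp\big(\langle\vartheta,\hat b\rangle-\tfrac12\vartheta^\top\Pi\vartheta\big)=1 .$$

Integrating over $\vartheta\sim\mathcal N(0,I)$, as in the method of mixtures [14], gives

$$\mathbb E\Big[\det(I+\Pi)^{-1/2}\exp\big(\tfrac12\hat b^\top(I+\Pi)^{-1}\hat b\big)\Big]=1 .$$

Since $0\preceq\Pi\preceq I$ and $\det(I+\Pi)\le e^{\operatorname{tr}\Pi}$, we obtain $\mathbb Ee^{\|\hat b\|^2/4}\le\exp(2^{-17}d')$. By Markov's inequality, $\|\hat b\|>\sqrt{d'}/128$ has probability at most $\exp(-2^{-17}d')$.

Conditionally on the observations, $\langle\tilde b-\hat b,p\rangle$ is a centered Gaussian with variance at most one. It exceeds $\sqrt{d'}/128$ with probability at most $\exp(-2^{-15}d')$. ∎

We next construct the hard function for Theorem 3. Put $\omega(w):=\sqrt{1+\|w\|^2}$ and $p(w):=\nabla\omega(w)$. Fix a smooth function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'>0$ on $(0,1)$. Let $\varphi(z)$ be a fixed positive multiple of $S((z+2)/4)$ with $\varphi'\ge2$ on $[-1,1]$.

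Take orthonormal vectors $u_1,\dots,u_n\in\mathbb R^{d_1}$ and vectors $b_1,\dots,b_n\in\mathbb R^{d_2}$. For $(v,w)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, write $z_i:=\langle u_i,v\rangle$ and $s_i:=\langle b_i,p(w)\rangle$. Define

$$\alpha_i:=S\Big(1-\sum_{j<i}S(4-z_j)\Big),\qquad L_i:=\alpha_i\,S(2-z_i)\big[s_i+S(64s_i-1)\varphi(z_i)\big],$$

$$\bar g:=-S\Big(2-\frac{\|v\|^2}{R^2}\Big)\sum_{i=1}^n\Big[B\,S\Big(\frac{z_i-1/2}4\Big)+L_i\Big],\qquad\bar f_0:=R^2\omega(v/R)+\omega(w),\tag{6}$$

and $\bar F:=\bar f_0+\bar g$.

**Lemma A.4.** There are absolute constants $B$ and $C_2\ge1$ such that the following hold when $R=2(C_2+1)\sqrt n$ and all $\|b_i\|\in[\frac12,2]$.

(a) $|\bar g|\le C_2n$, and $\bar F$ is $(C_2+1)$-smooth.

(b) If $\|v\|\ge R$ or $z_n\le4$, then $\|\nabla\bar F\|\ge1/128$.

*Proof.* (a) Since $S\ge0$, we have $S'^2\le2\|S''\|_\infty S$. So the gradient of $\sum_{j<i}S(4-z_j)$ is bounded by an absolute constant wherever this sum is at most one. Its Hessian in $z$ is diagonal and bounded. The map $p$ and its first two derivatives are also bounded. Hence $L_i$ and its first two derivatives are bounded by an absolute constant $C_1$.

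The support of $L_i$ lies in $\{z_i\le2,\ z_j\ge3\text{ for all }j<i\}$. These closed sets are pairwise disjoint, so $\sum_iL_i$ obeys the same bounds. Choose $B$ with $\frac B4S'\ge C_1+5$ on $[\frac18,\frac78]$.

The sum in (6) then has value $O(n)$, gradient $O(\sqrt n)$ and Hessian $O(1)$. The cutoff has gradient $O(1/R)$ and Hessian $O(1/R^2)$. Therefore, for some $C_2$ and all $R\ge\sqrt n$,

$$|\bar g|\le C_2n,\qquad\|\nabla\bar g\|\le C_2\sqrt n,\qquad\|\nabla^2\bar g\|_{\rm op}\le C_2 .$$

Since $\bar f_0$ is 1-smooth, (a) follows.

(b) If $\|v\|\ge R$, then $\|\nabla_v\bar f_0\|\ge R/\sqrt2\ge\|\nabla\bar g\|+1$. Now let $\|v\|<R$. The cutoff equals one nearby, and $\nabla_v\bar f_0=\vartheta v$ with $\vartheta\in[2^{-1/2},1]$. If some $z_j\in[1,4]$, then

$$\langle u_j,\nabla_v\bar F\rangle\le4-(C_1+5)+C_1=-1 .$$

Otherwise there is a first index $i$ with $z_i<1$, and $z_j>4$ for all $j<i$. Near this point, $\sum_jL_j=s_i+S(64s_i-1)\varphi(z_i)$.

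If $s_i>1/32$, then $\langle u_i,\nabla_v\bar F\rangle\le\vartheta z_i-\varphi'(z_i)\le-2^{-1/2}$.

If $s_i\le1/32$, we use $\nabla^2\omega=\sqrt{1-\|p\|^2}\,(I-pp^\top)$ to write

$$\nabla_w\bar F=p-\varrho\,(I-pp^\top)b_i,\qquad\text{where }\varrho\ge\sqrt{1-\|p\|^2}.$$

For $\varrho\le1/4$, its norm is at least $\sqrt{15}/4-1/2$. For $\varrho>1/4$, consider

$$\langle b_i,\nabla_w\bar F\rangle=s_i-\varrho(\|b_i\|^2-s_i^2).$$

This is at most $-1/4$ if $s_i\le-1/4$, and at most $\frac1{32}-\frac14\cdot\frac3{16}=-\frac1{64}$ otherwise. Since $\|b_i\|\le2$, (b) follows. ∎

### A.2 Proof of Lemma 1

By (2), the expected loss in the $t$-th period of a hold is $F(x)$ plus a linear combination of the $\lambda_i^t$. Averaging over blocks gives $\bar Y_j=F(x)+\sum_iB_i\rho_i^j$, where $\rho_i:=\lambda_i^k$ and the $B_i$ do not depend on $j$. Define $a^*$ by

$$\sum_{j=0}^qa_j^*z^j=\prod_{i=1}^q\frac{z-\rho_i}{1-\rho_i}.$$

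This polynomial equals one at $z=1$ and vanishes at each $\rho_i$, which proves both identities. Since $\rho_i\le e^{-k/\tau}$, we also have $\|a^*\|_1\le\prod_i\frac{1+\rho_i}{1-\rho_i}\le A_k$. ∎

### A.3 Proof of Lemma 2

The function

$$\rho(u):=\frac{F(x+\mu u)-F(x-\mu u)}{2\mu}-\langle\nabla F(x),u\rangle$$

is odd and $H\mu$-Lipschitz on the unit ball. By Lemma A.1, with the stated probability, $|\rho(u_l)|\le2H\mu\sqrt{\ell/d}$ for every $l$.

For an accurate probe at $x'$, Lemma 1 gives $|\sum_ja_j^*Y_j(x')-F(x')|\le A_{k_1}\zeta_{k_1}$. The same $a^*$ serves all probes, although they start from different distributions. Using Lemma A.2,

$$\Big\|\sum_ja^*_jg_j-\nabla F(x)\Big\|\le2H\mu\sqrt\ell+\frac{\sqrt d\,A_{k_1}\zeta_{k_1}}\mu\le\frac\varepsilon8+\frac\varepsilon{64}.\qquad∎$$

### A.4 Proof of Lemma 3

Write $A=A_{k_2}$ and $\zeta=\zeta_{k_2}$, and take $a^*$ from Lemma 1 with $k=k_2$. The pair $(a^*,F(x))$ is feasible for (4) with value at most $A\zeta$. Hence $(\hat a,\hat c)$ also has value at most $A\zeta$.

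Let $Q:=\sum_{s,j=0}^qa_s^*\hat a_jY_{j+s}$. Summing over $j$ first gives $|Q-\hat c|\le A^2\zeta$. Summing over $s$ first gives $|Q-F(x)|\le A^2\zeta$. ∎

### A.5 Proof of Lemma 4

Each stored pair multiplies $\det W$ by $1+\phi^\top W^{-1}\phi>2$. Assumption 1 gives $\|\phi\|^2\le q\sigma^2$. After $M$ calibrations, the AM–GM inequality yields

$$2^M\le\det(W/\zeta_{k_1}^2)\le(1+Mmk_1)^q .$$

With $s:=M/q$, this implies $2^s\le(1+s)qmk_1\le2^{1+s/2}qmk_1$. By Lemma A.2, $M\le3q\log(2qmk_1)\le3q\ell$.

Now suppose that all holds are accurate. Take $a^*$ for $k=k_1$ and put $a':=(a_1^*,\dots,a_q^*)$. Since $\sum_ja_j^*=1$, every probe satisfies

$$|F(x)-y-\langle a',\phi\rangle|\le\eta_0 .$$

Every calibration has error at most $\eta_0$, by Lemmas 3 and A.2. This settles calls that end in step 3. It also shows that $|\psi_l-\langle a',\phi_l\rangle|\le2\eta_0$ for all stored pairs.

For a call that ends in step 2, set $w_l:=\phi_l^\top W^{-1}\phi$ and $w':=\zeta_{k_1}W^{-1}\phi$. Then

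$$\phi=\sum_lw_l\phi_l+\zeta_{k_1}w',\qquad\|w\|^2+\|w'\|^2=\phi^\top W^{-1}\phi\le1 .$$

It follows that

$$|c(x)-F(x)|\le\eta_0+2\eta_0\sqrt M+A_{k_1}\zeta_{k_1}\le2\eta_0\big(1+\sqrt{3q\ell}\big)\le\eta.\qquad∎$$

### A.6 Proof of Theorem 1

There are at most $17qT$ iterations, each with at most $29dq^2$ blocks. By a union bound, all holds are accurate and all bases satisfy Lemma 2, except with probability $17qT\cdot62dq^2e^{-2\ell}\le\delta$. We work on this event.

Suppose that $\|\nabla F(x)\|>\varepsilon$. By Lemma 2, the projection of the gradient onto $V$ has norm at least $3\varepsilon/4$. Since $\dim V\le2q$, some $v\in\{\pm v_i\}$ has $\langle\nabla F(x),v\rangle\le-\varepsilon/(2\sqrt q)$. Smoothness gives $F(x+\beta v)\le F(x)-8\eta$, so Lemma 4 shows that a move is made. The method therefore stops in step 3 only at an $\varepsilon$-stationary point.

Each move lowers $F$ by at least $4\eta$. There are at most $\Delta/(4\eta)=16qT$ moves, so the method does stop in step 3.

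On every run, the number of periods is at most

$$17qT(2d+2q+3)(q+1)k_1+3q\ell(2q+1)k_2 .$$

The stated bound follows from $h_r(ts)\le t\,h_r(s)$ for $t\ge1$. If the rates are known, $\sum_ja_j^*Y_j$ has error at most $\eta_0$ on an accurate probe, and no calibration is needed. ∎

### A.7 Proof of Lemma 5

Partial fractions give

$$\prod_j\frac{p_j}{w+p_j}=\sum_j\gamma_j\frac{p_j}{w+p_j}.$$

Setting $w=0$ shows that $\sum_j\gamma_j=1$. Setting $w=1/z-1$ turns the $j$-th factor into the generating function of a geometric variable $G_j\ge1$ with parameter $p_j$. Thus $\kappa_s=\Pr(G_1+\dots+G_r=s+1)$ for independent $G_j$. There are $\binom nr$ positive integer tuples with sum at most $n$, so

$$\sum_{s<n}\kappa_s\le\binom nr\prod_jp_j\le r!\,(n/\tau)^r\le(rn/\tau)^r .$$

Finally, evaluating the product gives $|\gamma_j|=2(r!)^2/((r-j)!\,(r+j)!)\le2$. ∎

### A.8 Proof of Theorem 2

Fix a unit vector $u$, and let

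$$F_\pm(x):=\frac{4\varepsilon^2}H\,\omega\Big(\frac{Hx}{2\varepsilon}\mp u\Big),\qquad g:=F_+-F_- .$$

Both functions satisfy Assumption 2. An $\varepsilon$-stationary point of $F_\pm$ has $\|Hx/(2\varepsilon)\mp u\|\le1/\sqrt3$, so no point is $\varepsilon$-stationary for both. Also, $|g|\le8\varepsilon^2/H\le\sigma/(8q)$ when $T\ge64$.

Apply Lemma 5 with $r=2q$, and set $f_0:=F_-+(\sum_{j\text{ even}}\gamma_j)g$. The first instance uses the odd indices and $g$. The second uses the even indices and $-g$. They have the same loss $f$, and their objectives are $F_+$ and $F_-$.

For any common sequence of decisions and any $t\le N$, (5) gives

$$|\theta_t^+-\theta_t^-|=\frac1\sigma\Big|\sum_{s<t}\kappa_sg(x_{t-s})\Big|\le\frac{8\varepsilon^2}{H\sigma}\min\Big\{1,\frac{2qN}\tau\Big\}^{2q}.$$

For $a,b\in[\frac14,\frac34]$ we have $\mathrm{KL}(\mathrm{Bern}(a)\,\|\,\mathrm{Bern}(b))\le\frac{16}3(a-b)^2$. By the chain rule, the divergence between the two transcripts is at most

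$$\frac{342N}\nu\min\{1,2qN/\tau\}^{4q}.$$

Success on both instances forces a total variation distance of at least $1/2$. By Pinsker's inequality, the divergence is then at least $1/2$. Consequently,

$$N\ge1,\qquad N\ge\frac\nu{684},\qquad N^{4q+1}\ge\frac\nu{684}\Big(\frac\tau{2q}\Big)^{4q}.$$

These three bounds prove the theorem. ∎

### A.9 Proof of Theorem 3

**Instances.** Let $d_1:=\lceil d/2\rceil$ and $d_2:=\lfloor d/2\rfloor$. Set

$$\rho_0:=\frac{256(C_2+1)\varepsilon}H,\qquad E:=256\varepsilon\rho_0,\qquad n:=\Big\lfloor\frac\Delta{8C_2E}\Big\rfloor,$$

so that $T/C\le n\le T$. Write $x=\rho_0(v,w)$, and take $f_0:=E\bar f_0$, $g:=E\bar g$, $r=q$ and $\mathcal J=[q]$. The rates are thus fixed, and $F=E\bar F$.

Draw the orthonormal frame $(u_i)$ uniformly, and draw the $b_i\sim\mathcal N(0,I/d_2)$ independently. Call the instance *valid* if all $\|b_i\|\in[\frac12,2]$. This fails with probability at most $2ne^{-d/C}$.

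On a valid instance, Lemma A.4 shows that $F$ is $H$-smooth and $|g|\le\Delta/8\le\sigma/(8q)$. The initial gap is at most $\Delta$, because $f_0$ is minimized at $0$. Moreover, $\|\nabla F\|\ge2\varepsilon$ whenever $\|v\|\ge R$ or $z_n\le4$.

**Horizon.** Define

$$\varsigma^2:=\frac1{160\Lambda},\qquad\nu_*:=\frac{\sigma^2\varsigma^2d_2}{mE^2},\qquad J:=\Big\lfloor\frac{2^{-17}d_2}q\Big\rfloor,$$

$$k:=1+\Big\lfloor\max\Big\{\nu_*,\ (\tau/q)^{\frac{2q}{2q+1}}\nu_*^{\frac1{2q+1}}\Big\}\Big\rfloor,\qquad N_0:=nJk .$$

The choice of $k$ ensures that

$$(k-1)\min\{1,q(k-1)/\tau\}^{2q}\le\nu_*.\tag{7}$$

Since $d\nu/(C\Lambda)\le\nu_*\le d\nu$, we have $N_0\ge Td\,h_q(d\nu)/(Cq^2\Lambda)$ and $mN_0\le e^{2\Lambda}$. It suffices to show that every method using $N_0$ periods fails. Divide these periods into $n$ phases, each consisting of $J$ windows of length $k$.

**Reduction to Gaussian samples.** In the *Gaussian run*, each sample is generated as

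$$\mathbf 1\{U\le\tfrac12+\theta_t+\varsigma Z\},$$

with fresh $Z\sim\mathcal N(0,1)$ and $U$ uniform on $[0,1]$. We include the variables $U$ in the method's random seed. On a valid instance, this changes each Bernoulli parameter by at most

$$\mathbb E(\varsigma|Z|-\tfrac14)_+\le e^{-1/(32\varsigma^2)}=e^{-5\Lambda}.$$

The true run and the Gaussian run therefore differ in total variation by at most $mN_0e^{-5\Lambda}\le1/8$.

**Linearization.** Obtain $\bar g_i$ from (6) by keeping the summands with index below $i$ and replacing all the others by the single term $\alpha_is_i$. Then

$$E\bar g_i=g_i^0(x)+E\langle b_i,X_i(x)\rangle,\qquad\|X_i(x)\|\le1,\tag{8}$$

where the functions $g_i^0$ and $X_i$ depend only on $(u_j,b_j)_{j<i}$. By (6), $\bar g=\bar g_i$ at every point that satisfies both of the following:

- (i) $\|v\|\ge2R$, or $z_j\le1/2$ for all $j\ge i$;
- (ii) $s_i\le1/64$.

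The *linearized run* is the Gaussian run in which (5) uses $E\bar g_i$ in place of $g$ during phase $i$. Couple the two runs through the same random variables. They coincide if every decision of the linearized run satisfies (i) and (ii) for its phase.

**Condition (i).** In the linearized run, the decisions of phase $i$ depend on the frame only through $u_1,\dots,u_{i-1}$. Given these vectors and all other randomness, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d_1-n$. For $\|v\|<2R$, Lemma A.1 gives

$$\Pr(z_j>1/2)\le4\exp\Big(-\frac{d_1-n}{32R^2}\Big).\tag{9}$$

The same bound holds for $z_n$ at the output.

**Condition (ii).** Fix a phase $i$. Condition on the seed, the frame, $b_1,\dots,b_{i-1}$, and the noise of earlier phases. Put $\tilde b:=\sqrt{d_2}\,b_i$, and let $Z$ collect the noise of this phase.

Regard all the numbers $\theta_t+\varsigma Z_{t,l}$, for $l\in[m]$, as observed. In addition, reveal the $q$ states $e_t^j$ at the end of every window. By (5) and (8), these observations are adaptively chosen linear functionals of $(\tilde b,Z)$, up to known offsets.

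In a window that begins after period $t_0$,

$$\sigma\theta_t=\sum_j\gamma_j(1-p_j)^{t-t_0}e^j_{t_0}+\sum_{s<t-t_0}\kappa_s\big[g_i^0(x_{t-s})+E\langle b_i,X_i(x_{t-s})\rangle\big].$$

The first sum involves only known or revealed states. In the last period of the window, $\theta_t$ is itself a combination of revealed states. Subtract these combinations and divide by $\varsigma$. The span of the functionals is unchanged, and the sample functionals become $\langle M_t,\tilde b\rangle+Z_{t,l}$. Here $M_t=0$ in the last period of each window, and otherwise Lemma 5 gives

$$\|M_t\|\le\frac E{\sigma\varsigma\sqrt{d_2}}\min\{1,q(k-1)/\tau\}^q .$$

Let $M$ be the matrix with one row $M_t$ for each sample of the phase. By (7), $\|M\|_F^2\le J$. The projection onto these functionals has upper-left block $M^\top(MM^\top+I)^{-1}M$, whose trace is at most $J$. Each of the $qJ$ revealed states adds at most one to the trace. Hence

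$$\operatorname{tr}\Pi\le(q+1)J\le2^{-16}d_2 .$$

By Lemma A.3, each decision violates (ii) with probability at most $2\exp(-2^{-17}d_2)$.

**Conclusion.** We have $R^2\le CT$ and $(N_0+1)n\le e^{4\Lambda}$. If $d\ge C(T\Lambda+q)$ with $C$ large enough, a union bound shows that the following hold together with probability at least $7/8$:

- the instance is valid;
- the Gaussian and linearized runs coincide;
- the output has $\|v\|\ge2R$ or $z_n\le1/2$.

On this event, $\|\nabla F(\hat x)\|\ge2\varepsilon$. By averaging, there is a fixed valid instance on which the Gaussian run fails with probability at least $7/8$. On that instance, the true run fails with probability at least $3/4$. ∎
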